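# Restricted-Domain Private Top-k Selection with No Extra ε, No Gap Condition, and Optimal Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carvalho and Wang gave a framework that runs a differentially private top-$k$ mechanism, as a black box, on only the $\bar k$ highest-scoring of $d$ elements. It raises the privacy loss from $\varepsilon_M$ to $\varepsilon_M+\varepsilon_R$, and it is guaranteed to return $k$ elements only when the scores contain a large gap. We remove both costs. First, with the same database query and one call to the mechanism, we obtain $\varepsilon_R=0$. Second, if the query ranks elements by score plus a public, data-independent offset, our framework returns $k$ accurate elements with high probability on *every* dataset, at no further privacy cost. Third, the resulting error is optimal. Write $L=\ln(1/\delta)$. For small $\delta$, and for $\bar k$ a constant factor away from both $k$ and $d$, the best error of an $(\varepsilon,\delta)$-private mechanism that selects from $\bar k$ rows, chosen by any public rule, is

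$$\Theta\!\left(\frac{\ln(d/k)}{\varepsilon}\left(\sqrt{k\min\{k,L\}}+\frac{L}{\ln(\bar k/k)}\right)\right).$$

## KEYWORDS

Differential privacy, top-k, restricted domain, black-box reduction, lower bounds

## 1 INTRODUCTION

Analytics systems routinely report the $k$ most popular products, places or search terms. When the scores come from personal data, the report should satisfy differential privacy (DP) [9]. The classical private mechanisms read all $d$ scores. A *restricted domain* mechanism [8] asks the database for $\bar k\ll d$ rows and selects among them.

The difficulty is that one user can change which rows are returned. Carvalho and Wang [4] call an outcome *unstable* if it contains such a row. Their Theorem 1 states that an $(\varepsilon_M,\delta_M)$-DP mechanism stays $(\varepsilon_M,\delta_M+\delta_R)$-DP after restriction, *provided* unstable outcomes have probability at most $\delta_R$. Their Theorem 2 enforces this proviso with a noisy test and obtains $(\varepsilon_M+\varepsilon_R,\delta_M+\delta_R)$-DP.

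This leaves two costs. The test consumes part of the budget, and the gap it needs tends to infinity as $\varepsilon_R\to0$. On flat data the test also rejects almost everything, and for larger outputs on such data [4] recommends returning to full domain mechanisms.

We act on the input of the mechanism instead of testing its output. *Decoy* scores make the mechanism avoid unstable rows by itself. Public random *offsets* create a gap below the $k$-th score, so that the mechanism also avoids the decoys. Our contributions are as follows.

- **Privacy without a test** (Section 4): We obtain $(\varepsilon_M,\delta_M+\delta_R)$-DP constructively, with the plain top-$\bar k$ query and one call. The mechanism need not be monotonic. If its error is bounded with probability one, then $\delta_R=0$ as well.
- **Full output on every dataset** (Section 5): With public offsets, the framework returns $k$ elements on every dataset with high probability. Its error is $O(\ln(d/k)/\ln(\bar k/k))$ times a high-confidence error bound for the given mechanism on $\bar k+k$ scores.
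- **Optimality** (Section 6): We prove a matching lower bound for all mechanisms, black-box or not, and all public rules for choosing the $\bar k$ rows.
- **Applications** (Section 7): We give mechanisms that attain this bound. We also extend the $O(\sqrt{dk})$ data-access bound of [16] to black-box mechanisms, and give a variant that preserves pure DP.

## 2 RELATED WORK

The closest work is the framework of Carvalho and Wang [4], with which we compare in Section 6.2. Dick, Joseph and Raman [7] also reuse a known-domain mechanism, after spending part of the budget on discovering a domain privately.

LimitDomain (LD), due to Durfee and Rogers [8], adds an element $\perp$ whose score lies a fixed amount above the cutoff. Our decoys are a black-box form of this idea, whose analysis in [8] depends on the noise distribution. Cardoso and Rogers [3] and Rogers [13] analyze Gaussian noise by giving common labels to the rows that differ between neighbors. Lemma 1 uses that device.

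The stability-based mechanisms [5, 18] look for a gap between consecutive scores. Like [4, 8], they need the data to supply the gap.

Wu, Ohrimenko and Wirth [16] simulate one-shot noise addition with $O(\sqrt{dk})$ sorted and random accesses, and show that this is optimal in their model. Their noise provides the privacy and must be secret, whereas our offsets can be published.

That memoryless shifts separate the leading values of any vector is a known idea from graph decomposition [10, 12]. Stabilizing an answer with shared randomness before privatizing it also underlies reductions from replicability to privacy [2]. Our lower bound follows the tracing approach of [1, 15]. Its term that does not involve $\bar k$ is essentially due to Steinke and Ullman [15]. The term involving $\bar k$ is, to our knowledge, new.

## 3 PRELIMINARIES

As in the default setting of [4], scores are monotonic with sensitivity one, and a user may affect any number of them. We identify a dataset with its score vector $x\in\mathbb R^d$. Two vectors of equal length are *neighbors* if the entries of their difference all lie in $[0,1]$ or all lie in $[-1,0]$.

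We write $x_{(j)}$ for the $j$-th largest entry. The *restricted domain* $I(x)$ consists of the $\bar k$ highest-scoring elements, with ties broken in favor of smaller labels.

**Definition 3.1** (DP [9]). *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in O]\le e^\varepsilon\Pr[\mathcal M(x')\in O]+\delta$ for all neighbors $x,x'$ and all sets of outcomes $O$.*

**Definition 3.2** (Top-$k$ mechanism and error). *A top-$k$ mechanism on $N$ scores maps a vector $y\in\mathbb R^N$ to a set or list $S$ of at most $k$ distinct positions. Its error is*

$$\mathrm{err}_y(S)=y_{(k)}-\min_{i\in S}y_i\quad\text{if }|S|=k,$$

*and $\mathrm{err}_y(S)=\infty$ otherwise. We write $\alpha_M(\eta)$ for any finite number such that $\Pr[\mathrm{err}_y(\mathcal M(y))>\alpha_M(\eta)]\le\eta$ for all $y$.*

A bound on the error therefore includes the promise that $k$ elements are returned.

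## 4 THEORETICAL RESULTS

This section uses the same query as [4] and removes $\varepsilon_R$.

### 4.1 Main Theorem

> **Algorithm 1.** Decoy selection.
>
> **Input:** scores $z\in\mathbb R^d$, a number of decoys $n\ge1$, a height $H\ge0$, and a top-$k$ mechanism $\mathcal M$ on $\bar k+n$ scores.
>
> 1. Query $I(z)$ with its scores, and set $t=z_{(\bar k)}$.
> 2. Append $n$ decoys, each with score $t+H$. Call the resulting vector $y$.
> 3. Arrange the entries of $y$ in uniformly random order and run $\mathcal M$ on them.
> 4. Delete the decoys from the answer and return the remaining elements.

**Theorem 1** (Privacy without a test). *Let $\mathcal M$ be $(\varepsilon_M,\delta_M)$-DP. Algorithm 1 is $(\varepsilon_M,\delta_M+\delta_R)$-DP in each of the following cases:*

*(a) $n=k$ and $H=\alpha_M(\delta_R)+2$, where $\delta_R\ge0$;*

*(b) $H=0$ and $\delta_R=\delta_M+e^{\varepsilon_M}k\bar k/n$, with no further assumption on $\mathcal M$.*

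*Moreover, let $B=H+\alpha_M(\beta)+1$. If $z_{(k)}-z_{(\bar k)}\ge B$, then the output $S$ satisfies $\mathrm{err}_z(S)\le\alpha_M(\beta)$ with probability at least $1-\beta$.*

Case (a) is the practical one. It needs only $k$ extra scores and a valid error bound for $\mathcal M$. The algorithm does not use $(\varepsilon_M,\delta_M)$ in this case, so the conclusion holds simultaneously for every pair that $\mathcal M$ satisfies. When $\delta_R=0$, the entire privacy curve is preserved. Case (b) shows that $\varepsilon_R=0$ is possible even without an error bound, at the price of a much longer input.

*Remark.* The random order in step 3 supplies a symmetry that the argument of [4] also needs. Let $k=1$ and $\bar k=3$. Consider an exponential mechanism that multiplies the weight of the second-smallest label in its domain by a huge constant. It is monotonic and is DP on each fixed domain. For large $v$, the neighbors $(0,v,v,0)$ and $(0,v,v,1)$ have restricted domains $\{1,2,3\}$ and $\{2,3,4\}$. Without shuffling, the mechanism almost always answers 2 on the first and 3 on the second, and both answers pass a gap test.

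### 4.2 Proof of Theorem 1

We first show that the vectors passed to $\mathcal M$ on neighboring datasets are themselves neighbors, up to relabeling.

**Lemma 1.** *Let $z,z'$ be neighbors, and let $t,y$ and $t',y'$ be the corresponding quantities in Algorithm 1. Let $\sigma:I(z)\to I(z')$ be a bijection that fixes $I(z)\cap I(z')$, extended to fix the decoys. Then $(y_a)_a$ and $(y'_{\sigma(a)})_a$ are neighbors. Also, every $i\in I(z)\setminus I(z')$ has $t\le z_i\le t+1$.*

*Proof.* It suffices to assume $z\le z'\le z+1$ and to prove the last claim for both vectors. Common elements rise by an amount in $[0,1]$. So do the decoys, because $t\le t'\le t+1$.

For $i\in I(z)\setminus I(z')$ and $j=\sigma(i)\in I(z')\setminus I(z)$, we have

$$z_j\le t\le z_i\le z'_i\le t'\le z'_j\le z_j+1.$$

Hence $0\le z'_j-z_i\le1$, $\;z_i\in[t,t+1]$ and $z'_j\in[t',t'+1]$. ∎

*Proof of Theorem 1.* Fix neighbors $z,z'$. Let $T,T'$ be the answers in step 3, before decoys are deleted, and let $S,S'$ be the final outputs. Put $V=I(z)\setminus I(z')$. We claim that

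$$\Pr[T\cap V\ne\emptyset]\le\delta_R.\tag{1}$$

In case (a), the decoys ensure $y_{(k)}\ge t+H$. By Lemma 1, an answer meeting $V$ has error at least $H-1>\alpha_M(\delta_R)$. This gives (1).

In case (b), lower the entries of $y$ indexed by $V$ to $t$. By Lemma 1, the new vector is a neighbor of $y$. In it, the entries in $V$ and the $n$ decoys are all equal. After shuffling they are selected with equal probabilities, each at most $k/n$. The answer on the new vector therefore meets $V$ with probability at most $k\bar k/n$, and the privacy of $\mathcal M$ gives (1).

Call an answer *stable* if it contains only decoys and elements of $I(z)\cap I(z')$. Couple the two random orders so that $a$ and $\sigma(a)$ occupy the same position. For each fixed order, the two inputs to $\mathcal M$ are neighbors by Lemma 1. The event "the answer is stable and the output lies in $O$" corresponds to the same set of outcomes of $\mathcal M$ in both runs. Applying the privacy of $\mathcal M$ and averaging over the order gives

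$$\begin{aligned}\Pr[S\in O]&\le\Pr[T\text{ stable},\,S\in O]+\delta_R\\&\le e^{\varepsilon_M}\Pr[T'\text{ stable},\,S'\in O]+\delta_M+\delta_R\\&\le e^{\varepsilon_M}\Pr[S'\in O]+\delta_M+\delta_R.\end{aligned}$$

Finally, suppose $z_{(k)}\ge t+B$. Then $y_{(k)}=z_{(k)}$. With probability at least $1-\beta$, the mechanism selects $k$ entries, each at least $z_{(k)}-\alpha_M(\beta)>t+H$. None of them is a decoy, so $\mathrm{err}_z(S)\le\alpha_M(\beta)$. ∎

## 5 PRACTICAL CONSTRUCTION

Theorem 1 still needs a gap to return $k$ elements, and with the plain query some such condition is unavoidable. Suppose that all scores are equal and $d\ge2\bar k$. One new user can then replace the whole restricted domain. Any $(\varepsilon,\delta)$-DP mechanism that selects within $I(x)$ thus gives a nonempty answer with probability at most $\delta$. To do better, we must change the order in which rows are ranked.

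### 5.1 Constructive Framework

Fix $\beta\in(0,1/2)$ and let $m=\max\{k,\,6\ln(2/\beta)\}$. For $8m\le\bar k\le d$, set

$$b=\frac{\bar k}{4m}\ge2,\qquad\rho=\left\lceil\log_b\frac{2d}{m}\right\rceil.$$

We write $G\sim\mathrm{Geo}(b)$ for a nonnegative integer variable with $\Pr[G\ge j]=b^{-j}$ for $j=0,1,\dots$

> **Algorithm 2.** Framework with public offsets.
>
> **Input:** scores $x\in\mathbb R^d$, and $\mathcal M,n,H,B$ as in Theorem 1.
>
> **SETUP** (public, without the data): For each $i\in[d]$, draw $G_i\sim\mathrm{Geo}(b)$ independently and assign the level $\ell_i=\min\{G_i,\rho-1\}$.
>
> **SELECTION:** Run Algorithm 1 on the scores $z_i=x_i+B\ell_i$.

**Theorem 2** (Constructive framework). *For every fixed choice of levels, Algorithm 2 is $(\varepsilon_M,\delta_M+\delta_R)$-DP. For every $x\in\mathbb R^d$, with probability at least $1-2\beta$ over the levels and the selection, it returns $k$ elements and*

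$$\mathrm{err}_x(S)\le\alpha_M(\beta)+(\rho-1)B.$$

*In case (a) of Theorem 1, $B=\alpha_M(\delta_R)+\alpha_M(\beta)+3$.*

The database answers one top-$\bar k$ query, ordered by score plus offset. If it can sort only by raw score, it suffices to run one ordinary top query per level and merge the $\rho$ sorted results. This reads at most $\bar k+\rho$ rows.

The levels can be published, stored and reused without affecting privacy. The error bound applies to any dataset chosen independently of them.

### 5.2 Proof of Theorem 2

The offsets create the gap that Theorem 1 requires.

**Lemma 2.** *For every $x$, we have $\Pr[z_{(k)}-z_{(\bar k)}\ge B]\ge1-\beta$.*

*Proof.* Consider first the untruncated scores $\tilde z_i=x_i+BG_i$. Condition on the identity of the element of rank $\bar k$ in $\tilde z$, on its score $\theta$, and on the set $J$ of the $\bar k-1$ elements ranked above it.

This event constrains each $G_i$ separately. For $i\in J$ the constraint is $G_i\ge n_i$, where $n_i\ge0$ is the least integer that ranks $i$ above the conditioned element. In particular, $x_i+Bn_i\ge\theta$. By memorylessness, the events $\{G_i\ge n_i+1\}$ for $i\in J$ are conditionally independent, each with probability $1/b$. Each implies $\tilde z_i\ge\theta+B$. Hence

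$$X=\#\{i:\tilde z_i\ge\tilde z_{(\bar k)}+B\}$$

stochastically dominates $\mathrm{Bin}(\bar k-1,1/b)$, whose mean is at least $3.5m$. The Chernoff bound gives

$$\Pr[X\le2m]\le e^{-(1.5m)^2/(7m)}\le e^{-m/6}\le\beta/2.$$

Truncation changes $W=\#\{i:G_i\ge\rho\}$ of the scores. This count is binomial with mean $db^{-\rho}\le m/2$, so $\Pr[W\ge m]\le e^{-m/6}\le\beta/2$.

Since $z\le\tilde z$, we have $z_{(\bar k)}\le\tilde z_{(\bar k)}$. Outside the two bad events, at least $X-W>m\ge k$ elements therefore satisfy $z_i\ge z_{(\bar k)}+B$. ∎

*Proof of Theorem 2.* Adding a fixed vector maps neighbors to neighbors, so privacy follows from Theorem 1.

By Lemma 2 and Theorem 1, $\mathrm{err}_z(S)\le\alpha_M(\beta)$ with probability at least $1-2\beta$. Since $x\le z\le x+(\rho-1)B$, every $i\in S$ then has

$$x_i\ge z_{(k)}-\alpha_M(\beta)-(\rho-1)B\ge x_{(k)}-\alpha_M(\beta)-(\rho-1)B.\qquad∎$$

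## 6 UTILITY ANALYSIS

We now show that no other public query and no other mechanism can achieve a smaller order of error.

**Definition 6.1.** *A $\bar k$-row mechanism draws data-independent public coins $\omega$, obtains a set $I_\omega(x)\subseteq[d]$ of at most $\bar k$ elements, and returns $S\subseteq I_\omega(x)$ with $|S|\le k$. The map $I_\omega$ is arbitrary, and the choice of $S$ may use secret coins and all of $x$. The mechanism is $(\varepsilon,\delta)$-DP if the pair $(\omega,S)$ is.*

This class contains Algorithm 2, LD and the framework of [4]. The coins of the query must be public for the restriction to mean anything, since otherwise the query could itself be a full domain private mechanism.

Let $\alpha^*$ be the infimum of those $\alpha$ for which some $(\varepsilon,\delta)$-DP $\bar k$-row mechanism has error at most $\alpha$ with probability at least $3/4$ on every vector of nonnegative integer counts. Recall that $L=\ln(1/\delta)$.

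**Theorem 3** (Optimal error). *Let $0<\varepsilon<1$, $0<\delta\le(\varepsilon/100)^2$ and $Ck\le\bar k\le d/C$, where $C=5000$. Then, with absolute implied constants,*

$$\alpha^*=\Theta\!\left(\frac{\ln(d/k)}{\varepsilon}\left(\sqrt{k\min\{k,L\}}+\frac{L}{\ln(\bar k/k)}\right)\right),$$

*and Algorithm 2 attains this order. Moreover,*

$$\alpha^*\ge\left\lfloor\frac1\varepsilon\ln\frac{\varepsilon}{100\delta}\right\rfloor\cdot\left\lfloor\frac{\ln(d/(16k))}{\ln(10\bar k/k)}\right\rfloor.\tag{2}$$

We have not optimized $C$. The upper bound is Theorem 4 in Section 7, and we prove the lower bound here.

### 6.1 Proof of the Lower Bound

Fix a mechanism with error at most $\alpha$ with probability at least $3/4$. Let $g_0$ be the first factor in (2). The assumption on $\delta$ gives $L>9$ and $g_0\ge\lfloor L/(2\varepsilon)\rfloor\ge L/(4\varepsilon)$.

Iterating Definition 3.1 along $g$ neighbor steps gives an additive term at most $\delta e^{g\varepsilon}/\varepsilon$. So if $x,x'$ are joined by $g\le g_0$ steps, every event $E$ about $(\omega,S)$ satisfies

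$$\Pr_{x'}[E]\le e^{g\varepsilon}\Pr_x[E]+1/100.\tag{3}$$

The hard instance has three parameters: an integer $g\in[1,g_0]$, a ratio $b>1$ (now free), and a density $q\in(0,1)$. Draw independent $G_i\sim\mathrm{Geo}(b)$. Independently, form $U\subseteq[d]$ by including each element independently with probability $q$. Set

$$x=gG,\qquad x'=g(G+\mathbf 1_U),\qquad r=\left\lfloor\log_b\frac{d}{16k}\right\rfloor.$$

Thus $x'$ adds $g$ users who each hold $U$. Let $S$ and $S'$ be the outputs on $x$ and $x'$. The set $U$ is independent of $(x,\omega,S)$. In contrast, accuracy forces $S'$ to correlate with $U$.

**Lemma 3.** *Suppose $\alpha<gr$. With probability at least $1/2$, the set $S'$ consists of $k$ elements with $x'_i>0$. Conditioned on this event, $|S'\cap U|\sim\mathrm{Bin}(k,p)$, where $p=bq/(bq+1-q)$.*

*Proof.* Since $\alpha\ge0$, we have $r\ge1$. The number of $i$ with $G_i\ge r$ is binomial with mean at least $16k$. By Chebyshev's inequality, $x'_{(k)}\ge gr$ with probability at least $3/4$. If the error is also at most $\alpha<gr$, then $k$ elements are returned and all have positive scores. This proves the first claim.

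For $j\ge1$ we have $\Pr[G_i=j-1]=b\Pr[G_i=j]$. Given $x'$, the indicators of $i\in U$ are therefore independent, and by Bayes' rule each has mean $p$ when $x'_i>0$. The output depends on $(G,U)$ only through $x'$, which proves the second claim. ∎

We apply the lemma with three choices of parameters. Each time we assume $\alpha<gr$ and reach a contradiction. In each case $b\le d/(16k)$, so

$$r\ge\tfrac12\log_b\frac{d}{16k}\ge\frac{\ln(d/k)}{4\ln b}.\tag{4}$$

**The cost of having $\bar k$ rows.** Take $g=g_0$, $q=k/(10\bar k)$ and $b=1/q$. Then $p\ge1/2$, so Lemma 3 gives $\Pr[|S'\cap U|\ge k/2]\ge1/4$.

For fixed $G$ and $U$, the event that the output is not contained in $I_\omega(x)$ is impossible on input $x$. By (3), it has probability at most $1/100$ on input $x'$. Since $U$ is independent of $I_\omega(x)$, Markov's inequality gives

$$\Pr[|I_\omega(x)\cap U|\ge k/2]\le 2q\bar k/k=1/5.$$

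Together these give $1/4\le1/5+1/100$, which is false. This proves (2), and by (4),

$$\alpha=\Omega\!\left(\frac{L\ln(d/k)}{\varepsilon\ln(\bar k/k)}\right).$$

**The cost of selection when $k\le16L$.** Take $q=1/2000$, $b=2000$ and $g=\lceil\min\{k,L\}/(4\varepsilon)\rceil$. Then $g\varepsilon\le\min\{1.25k,L/2\}$, so $g\le g_0$.

As before, $\Pr[|S'\cap U|\ge k/2]\ge1/4$. By independence, $\Pr[|S\cap U|\ge k/2]\le2^kq^{k/2}$. Averaging (3) over $(G,U)$ gives

$$1/4\le(2e^{1.25}\sqrt q)^k+1/100\le1/5+1/100,$$

which is false. Hence $\alpha=\Omega(\min\{k,L\}\ln(d/k)/\varepsilon)$. In this range, $\min\{k,L\}\ge\frac14\sqrt{k\min\{k,L\}}$.

**The cost of selection when $k>16L$.** Let $\eta=\sqrt{L/k}<1/4$. Take $q=1/2$, $b=(1+2\eta)/(1-2\eta)$ and $g=\lfloor L/(2\varepsilon)\rfloor$. Then $p=1/2+\eta$ and $\ln b\le8\eta$.

Let $E$ be the event that at least $k(1/2+2\eta/3)$ returned elements lie in $U$. By Hoeffding's inequality and Lemma 3, $E$ has probability at least $\frac12(1-e^{-2L/9})\ge1/4$ on $x'$. On $x$ it has probability at most $e^{-8L/9}$. Averaging (3) gives $1/4\le e^{-7L/18}+1/100$, which is false for $L>9$. Hence $\alpha=\Omega(\sqrt{kL}\ln(d/k)/\varepsilon)$.

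The error is thus at least a constant times each of the two terms in Theorem 3, and hence at least a constant times their sum. ∎

### 6.2 Comparison to Previous Work

On worst-case data, the mechanisms of [4, 8] have no finite error bound in the sense of Definition 3.2, by the flat example that opens Section 5. Algorithm 2 has the optimal one.

With the plain query, the relevant quantity is the gap that guarantees $k$ outputs. Theorem 4 of [4] asks for

$$x_{(\bar k)}-x_{(\bar k+1)}\ge1+\frac4{\varepsilon_R}\ln\frac{k}{\sqrt{\delta_q}\,\beta},$$

where $\delta_q\le\delta$ for small $\delta$. This is at least $2L/\varepsilon_R$, and $\varepsilon_R$ is only part of the total budget $\varepsilon$. LD uses the threshold $1+\ln(\bar k/\delta)/\varepsilon_0$, where $\varepsilon_0$ is its budget per selected element. Under basic composition this is at least $kL/\varepsilon$.

Theorem 1, applied to the mechanism $\mathcal M_1$ below, needs a gap of

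$$\frac{L+\ln(1/\beta)+2\ln\binom{\bar k+k}{k}}{\varepsilon}+3,$$

which may be spread over the ranks from $k$ to $\bar k$. The coefficient of $L$ thus falls to $1/\varepsilon$, while selection keeps the whole budget.

Our gap is not smaller for every mechanism and every parameter. It depends on the error of $\mathcal M$, whereas the test of [4] does not. For Gumbel noise, Theorem 1 gives a threshold of the same order as that of LD. For large $k$, paying $\varepsilon_R>0$ can then buy a smaller one.

### 6.3 Choice of the $\bar k$ Parameter

The last two cases of Section 6.1 never use $I_\omega$, so they also apply to full domain mechanisms. Restriction therefore costs only a constant factor whenever the first term of Theorem 3 dominates.

For $k\ge L$, this already happens with $\bar k=O(k)$. For $k<L$, the full domain error is $\Theta(k\ln(d/k)/\varepsilon)$, attained by $\mathcal M_1$ on all $d$ scores. Within the range of Theorem 3, matching it is possible exactly when $\ln(\bar k/k)=\Omega(L/k)$.

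## 7 APPLICATIONS

We instantiate Algorithm 2, in case (a) of Theorem 1, with two known mechanisms.

**Exponential mechanism on sets.** On $N$ scores, $\mathcal M_1$ selects a $k$-set $S$ with probability proportional to $\exp(\varepsilon\min_{i\in S}y_i)$ [11, 14]. It can be sampled in near-linear time [14].

If $y\le y'\le y+1$, every weight and the normalizer grow by factors in $[1,e^\varepsilon]$. Hence $\mathcal M_1$ is $(\varepsilon,0)$-DP. A set with error above $\alpha$ has probability at most $e^{-\varepsilon\alpha}$, so we may take

$$\alpha_{M_1}(\eta)=\frac1\varepsilon\left(\ln\binom Nk+\ln\frac1\eta\right).$$

**Bounded-error score release.** Cohen et al. [6, Theorem 4] prove the following. For $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$, there is an $(\varepsilon,\delta)$-DP algorithm that answers $N$ sensitivity-one queries with maximum error $O((\sqrt{NL}+L)/\varepsilon)$, with probability one. Their algorithm uses the data only through the true answers.

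Let $\mathcal M_2$ release all $N$ scores in this way and select the $k$ largest. Its error is at most twice the release error, so $\alpha_{M_2}(0)=O((\sqrt{NL}+L)/\varepsilon)$.

**Theorem 4.** *Under the assumptions of Theorem 3, Algorithm 2 is $(\varepsilon,\delta)$-DP and has the following error with probability at least $3/4$ on every $x$:*

*(i) $O\!\left(\frac{\ln(d/k)}{\varepsilon}\left(k+\frac{L}{\ln(\bar k/k)}\right)\right)$, using $\mathcal M_1$;*

*(ii) $O\!\left(\sqrt{kL}\,\ln(d/k)/\varepsilon\right)$ when $k>L$, using $\mathcal M_2$ and only $O(k)$ rows.*

*Proof.* Take $\beta=1/8$, so that $k\le m\le17k$. By Theorem 2, the error is at most $\rho B$ with probability at least $3/4$.

For (i), take $\delta_M=0$ and $\delta_R=\delta$. Then $B=O((k\ln(\bar k/k)+L)/\varepsilon)$. Also $b\ge\bar k/(68k)\ge\sqrt{\bar k/k}$, so $\rho=O(\ln(d/k)/\ln(\bar k/k))$.

For (ii), take $\delta_M=\delta$ and $\delta_R=0$, and query only $\lceil8m\rceil\le\bar k$ rows. The mechanism then runs on $O(k)$ scores, so $B=O(\sqrt{kL}/\varepsilon)$. Since $b\ge2$, we have $\rho=O(\ln(d/k))$. ∎

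Using (i) for $k\le L$ and (ii) for $k>L$ completes the proof of Theorem 3.

**The leading constant.** Fix $k$, $\varepsilon$ and $c\in(0,1)$ with $1/c$ not an integer. Let $\bar k=\lceil d^c\rceil$, with $d\to\infty$ and $L/\ln d\to\infty$. For $\mathcal M_1$ we have $B=(1+o(1))L/\varepsilon$ and $\alpha_{M_1}(1/8)=o(L/\varepsilon)$. Both $\rho-1$ and the second factor in (2) eventually equal $\lfloor1/c\rfloor$. Hence

$$\alpha^*=(\lfloor1/c\rfloor+o(1))\,L/\varepsilon,$$

and in this regime the framework attains the exact leading constant.

**Sorted and random access.** Suppose that the database offers only its plain sorted list and look-ups by label, as in [16]. For $d\ge32m$, take $\bar k=\lceil4\sqrt{2dm}\rceil$, so that $\rho\le2$.

An element of level 0 outside $I(x)$ cannot belong to $I(z)$. It therefore suffices to read $I(x)$ and look up the elements of level 1, whose expected number is at most $d/b\le\sqrt{dm/2}$. For constant $\beta$, any mechanism with an error bound thus runs with $O(\sqrt{dk})$ expected accesses, no extra $\varepsilon$, and error at most $\alpha_M(\delta_R)+2\alpha_M(\beta)+3$.

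**Pure DP.** If the output may occasionally name an element that was not read, $\delta_R$ can be removed for every mechanism. Let $\mathcal M$ act on $d$ scores, and use offsets with $B=\alpha_M(\beta)+1$. Run $\mathcal M$ on $y_i=\max\{z_i,z_{(\bar k)}\}$, a truncation similar to the pruning in [17].

This vector is determined by the $\bar k$ rows, and the map $x\mapsto y$ preserves neighbors. The result is therefore $(\varepsilon_M,\delta_M)$-DP, even when $\delta_M=0$. On the event of Lemma 2, an answer with error at most $\alpha_M(\beta)$ on $y$ contains only elements with $y_i=z_i>z_{(\bar k)}$. The error bound of Theorem 2 follows as before.

## 8 CONCLUSION

Black-box restriction of a private top-$k$ mechanism needs no separate test. Decoys remove $\varepsilon_R$ under the plain top-$\bar k$ query, and public offsets then remove the need for a gap in the data. The resulting error is optimal up to constants among all mechanisms that select from $\bar k$ publicly chosen rows. Our results are theoretical, and we have not evaluated them empirically. We also leave open the optimal error when $\bar k$ is very close to $k$, and the case where each user is known to affect only a few scores.
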